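# Convexity of the Interval-Range of Borel Darboux Functions

Claude

*Autonomous unpublished manuscript*

Artstein proved that the increments of a continuous function $h\colon[0,1]\to R^n$ over finite unions of intervals form a convex set. It is shown here that continuity is not needed: it suffices that $h$ be Borel measurable and map intervals onto connected sets. Moreover, every fraction of the total increment of such a function is attained on at most $7n$ intervals. Planar examples show that convexity may fail if $h$ is only Lebesgue measurable, or if connectedness is required only of the scalar projections.

*Keywords:* Interval-range, Lyapunov Convexity Theorem, Darboux function, attainable set.

*2010 Mathematics Subject Classification:* 28B05, 28B20, 26A15, 54H05.

## 1. Introduction

The range of an atom-less measure with values in $R^n$ is convex. This theorem of Lyapunov [13] has been extended in many directions, for instance to unbounded measures by Olech [14] and to bounded finitely additive measures by Armstrong and Prikry [1]. On the unit interval more can be said. Halkin [6] showed that finite unions of intervals already produce a convex set. Hobby and Rice [7] halved $n$ integrable functions simultaneously with $n$ cuts. Stromquist and Woodall [20] obtained any prescribed fraction of $n$ atom-less probability measures on $n$ intervals; see Goldberg and Li [5] for more recent bounds. Artstein [2] dispensed with the measure altogether, and derived from his result the convexity of the attainable set of an interval-decomposable family.

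Recall that the *interval-range* of a function $h\colon[0,1]\to R^n$ is the set of all sums

$$\sum_{i=1}^k \big(h(b_i)-h(a_i)\big),\qquad 0\le a_1\le b_1\le \dots\le a_k\le b_k\le 1. \tag{1}$$

The main result of [2], Theorem 3.1 there, asserts that this set is convex when $h$ is continuous, even if its variation is unbounded. The proof uses the continuous dependence of (1) on the end points, through the Brouwer fixed point theorem. The known bounds on the number of intervals use the same dependence, usually through the Borsuk–Ulam theorem.

In the present paper continuity is replaced by the intermediate value property. We prove that the interval-range is convex whenever $h$ is Borel measurable and maps every interval onto a connected set. This covers all approximately continuous functions, as well as functions which are nowhere continuous and unbounded on every interval. We also prove that for such functions any fraction of $h(1)-h(0)$ is a sum (1) with $k\le 7n$. The linear order cannot be improved. For continuous functions the method of [20] gives a better constant, so the novelty of the bound is the class to which it applies.

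The proof has two independent parts. In the first, chains in the image of $h$, which may move back and forth in time, are converted into sums of the form (1) with few terms. This yields an approximate result, with no measurability assumption. In the second, a Baire category argument shows that suitable small increments fill an open set, which absorbs the error. This part builds on the work of Banakh, Jabłońska and Jabłoński [3] on sums of continua.

The next section contains the definitions and some examples. The convexity theorem is stated and proved in Section 3, and is applied to attainable sets in Section 4. The closing section examines the assumptions.

## 2. Darboux functions

A *figure* is a finite union of intervals $(a,b]$ with $0\le a\le b\le 1$. The figures form an algebra of subsets of $(0,1]$. We write $\#E$ for the number of components of a figure $E$, so $E$ has $2\#E$ boundary points in $R$. For a function $h\colon[0,1]\to R^n$ we put $\Delta h((a,b])=h(b)-h(a)$, and extend $\Delta h$ additively to all figures. The interval-range is then the set of the values $\Delta h(E)$. The symbol $h(I)$ is reserved for the image of $I$.

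**Definition 2.1.** A function $h$ from $[0,1]$ to a metric space is a *Darboux function* if $h(I)$ is connected for every closed interval $I\subset[0,1]$.

We shall use three elementary properties of a Darboux function $h\colon[0,1]\to R^n$.

**(D1)** Any two points of a closed interval $I$ are joined, for every $\eta>0$, by a finite sequence in $I$ along which consecutive values of $h$ differ by less than $\eta$. This holds since $h(I)$ is connected. The sequence need not be monotone.

**(D2)** For every $t$ there are points $s\ne t$, arbitrarily close to $t$ and on either prescribed side of it within $[0,1]$, with $h(s)$ arbitrarily close to $h(t)$. Otherwise $h(t)$ would be an isolated point of a connected set with more than one point.

**(D3)** For a figure $F$ put $h_F(t)=\Delta h(F\cap(0,t])$, so that $\Delta h_F(E)=\Delta h(E\cap F)$. Then $h_F$, and every difference $h_F-h_{F'}$, is a Darboux function, and is Borel if $h$ is. Indeed, $[0,1]$ is a finite union of closed intervals on each of which such a function is a constant or a translate of $\pm h$.

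**Example 2.2.** An approximately continuous real function is of Baire class one and has the intermediate value property, see [4]. An approximately continuous $h\colon[0,1]\to R^n$ is therefore a Borel Darboux function. For if $h(I)$ were disconnected, composing $h$ with a continuous map of $h(I)$ onto $\{0,1\}$ would give a two-valued approximately continuous function. Another example is $h=(g,f)$, where $g$ is continuous and vector-valued and $f$ is a real Darboux function of Baire class one, for instance a derivative. The reason is that the graph of $f$ over any interval is connected [11]. □

Recall that a subset of $R^n$ is *analytic* if it is a continuous image of a Polish space. Borel images of Borel sets are analytic, as are finite sums of analytic sets, and analytic sets have the Baire property, see [10].

**Example 2.3.** Let $0\in S\subset R^n$. Choose a sequence of pairwise disjoint Cantor sets of measure zero in $(0,1)$, such that every non-degenerate interval contains one of them. Map each of them onto $S$, and put $h=0$ elsewhere. Then $h$ is Lebesgue measurable, and $h(I)=S$ for every non-degenerate interval $I$. If $S$ is connected, $h$ is a Darboux function. If $S$ is analytic, $h$ can be chosen Borel. □

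The next example shows that the Hobby–Rice theorem itself does not extend to these functions.

**Example 2.4.** Let $f$ be continuous on $[0,\frac12]\setminus\{\frac14\}$, with $f(0)=f(\frac14)=0$ and $f(\frac12)=1$, and let it oscillate between $-2$ and $2$ on both sides of $\frac14$. Extend it by

$$f(t+\tfrac12)=f(t)+1\ \text{ for } 0\le t<\tfrac14,\qquad f(t+\tfrac12)=f(t)-1\ \text{ for } \tfrac14\le t\le\tfrac12 .$$

At each of the two discontinuities the value of $f$ is a cluster value from both sides. Hence $h(t)=(t,f(t))$ is a Borel Darboux function, and $h(1)-h(0)=(1,0)$. No single interval has increment $(\frac12,0)$, since $f(t+\frac12)\ne f(t)$ for all $t$. Thus two cuts cannot halve this planar function. □

## 3. An interval-Lyapunov theorem without continuity

**Theorem 3.1.** *Let $h\colon[0,1]\to R^n$ be a Borel Darboux function, and let $\lambda\in[0,1]$.*

*(i) There is a figure $E$ with $\#E\le 7n$ and $\Delta h(E)=\lambda\,(h(1)-h(0))$.*

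*(ii) The interval-range of $h$ is convex. More precisely, for any figures $E_1,E_2$ there is a figure $E$ with $\#E\le \#E_1+\#E_2+7n$ and $\Delta h(E)=\lambda\,\Delta h(E_1)+(1-\lambda)\,\Delta h(E_2)$.*

The theorem contains Theorem 3.1 of [2], and adds to it a count of the intervals. The order of the count is right. Suppose that the $j$-th coordinate of $h$ grows linearly on $[\frac{j-1}{n},\frac jn]$ and is constant elsewhere. For $0<\lambda<1$ the figure in (i) then has a boundary point inside each of these intervals, so $\#E\ge n/2$.

Several auxiliary results are needed. The first concerns continuous functions and is a variant of the theorem of Stromquist and Woodall [20]. Its proof combines their repeated halving, the Borsuk–Ulam argument of Pinkus [16], and rounding by binary digits as in [12].

**Lemma 3.2.** *Let $g\colon[0,1]\to R^n$ be continuous, let $I_1,\dots,I_m$ be a partition of $(0,1]$ into consecutive half-open intervals, and let $\lambda_j\in[0,1]$. Put $k=n-1+\lceil m/2\rceil$. Then $\sum_j\lambda_j\Delta g(I_j)=\Delta g(E)$ for a figure $E$ with $\#E\le k$.*

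**Proof.** The set $Q=\{\Delta g(E):\#E\le k\}$ is compact and contains $0$. Let $\#E\le k$, and let $A$ be a union of some of the $I_j$, so that $\#A\le\lceil m/2\rceil$. We claim that $\frac12(\Delta g(E)+\Delta g(A))\in Q$.

Put $f=g_E-g_A$. For $x$ in the unit sphere of $R^{n+1}$ let $\tau_0=0$ and $\tau_i=x_1^2+\dots+x_i^2$. The map

$$x\mapsto\sum_{i=1}^{n+1}\operatorname{sgn}(x_i)\big(f(\tau_i)-f(\tau_{i-1})\big)$$

is continuous and odd, so it vanishes at some $x$ by the Borsuk–Ulam theorem. Let $C$ be the union of the intervals $(\tau_{i-1},\tau_i]$ with $x_i>0$. Then $\Delta f$ has the value $\frac12(\Delta g(E)-\Delta g(A))$ on both $C$ and its complement. Hence both figures

$$E'=(E\cap C)\cup(A\setminus C),\qquad E''=(E\setminus C)\cup(A\cap C)$$

have $\Delta g$-value $\frac12(\Delta g(E)+\Delta g(A))$. Near any point other than $\tau_1,\dots,\tau_n$, the pair $E',E''$ coincides with the pair $E,A$ in some order. Counting boundary points gives $\#E'+\#E''\le \#E+\#A+n\le 2k+1$, and the claim follows.

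Starting from $0$ and applying the claim repeatedly, we find that $Q$ contains $\sum_j\lambda_j\Delta g(I_j)$ whenever all the $\lambda_j$ are dyadic rationals in $[0,1)$. Since $Q$ is closed, the lemma follows. □

We wish to apply the lemma to the polygon through the values of $h$ along a chain as in (D1). Since the chain is not monotone, the resulting sum need not be of the form (1). We show that the chain can be chosen so that every such sum can be put in that form, with at most three times as many terms.

Fix a Darboux function $h\colon[0,1]\to R^n$, a number $\eta>0$, and a function $\hat h$ with countably many values such that $\|\hat h(t)-h(t)\|\le\eta$ for all $t$. For a sequence $\mathbf r=(r_1,\dots,r_k)$ in $[0,1]$ write

$$\Sigma(\mathbf r)=\hat h(r_1)-\hat h(r_2)+\dots+(-1)^{k-1}\hat h(r_k).$$

Let $k\ge1$. A *straightening* of $\mathbf r$ in $[a,b]$ is a non-empty, non-decreasing sequence $\mathbf s=(s_1,\dots,s_l)$ in $[a,b]$ such that

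- **(S1)** $l\equiv k \pmod 2$ and $\Sigma(\mathbf s)=\Sigma(\mathbf r)$;
- **(S2)** $l\le 3k-2$;
- **(S3)** if $k$ is even and $l=3k-2$, then $\hat h(s_1)=\hat h(s_l)$.

A *route* for $[a,b]$ is a finite sequence in $[a,b]$, starting at $a$ and ending at $b$, along which consecutive values of $h$ differ by less than $\eta$. It is *good* if each of its non-empty subsequences has a straightening in $[a,b]$.

**Lemma 3.3.** *Good routes for $[a,b]$ and $[b,c]$, written one after the other, form a good route for $[a,c]$. Every closed subinterval of $[0,1]$ has a good route.*

**Proof.** A subsequence of the combined route, of length $k$, either lies in one of the two routes or consists of a non-empty part of each. In the latter case the two straightenings, written one after the other, satisfy (S1) and have total length at most $3k-4$. This proves the first assertion. Note also that a non-decreasing route is good, since each of its subsequences is its own straightening.

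For the second assertion we use a category scheme of the type introduced by Romanovski [18]. Call a closed interval good if it has a good route. Let $P$ be the closed set of points every neighborhood of which contains an interval that is not good.

*Step 1: The set $P$.* A closed interval disjoint from $P$ is good, by compactness and the first assertion. The same is true if only its interior is disjoint from $P$. Indeed, by (D2) we can cut off at each end a short interval which has a route of two terms. It follows that $P$ has no isolated points, and that it suffices to prove $P=\emptyset$.

Suppose $P\neq\emptyset$. By the Baire theorem there are a value $y$ of $\hat h$ and an open interval $W$ meeting $P$, such that the points of $P$ at which $\hat h=y$ are dense in $P\cap W$. We call them *base points*. We shall show that every $[a,b]\subset W\cap[0,1]$ is good, contrary to the definition of $P$.

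Call two points of $[a,b]$ equivalent if no point of $P$ lies strictly between them. As $P$ has no isolated points, this is an equivalence relation. Its classes, which we call *pieces*, are closed intervals, possibly degenerate. Every closed subinterval of a piece is good, and there is a base point strictly between any two distinct pieces. We may assume that $a$ and $b$ are in different pieces.

*Step 2: The route.* Take a chain from $a$ to $b$ in $[a,b]$ as in (D1). Put $p_1=a$. Given $p_j$, let $K_j$ be its piece, let $q_j$ be the last term of the chain in $K_j$, and let $p_{j+1}$ be the term following $q_j$. The process ends with $q_N=b$, and the pieces $K_1,\dots,K_N$ are distinct.

Join $p_j$ to $q_j$ by a good route for the interval between them, written backwards if $q_j<p_j$. Together these form a route for $[a,b]$ which visits each $K_j$ in a single stretch. We call $K_1$ and $K_N$ *outer*, and the other $K_j$ *inner*. The outer pieces are the leftmost and the rightmost, and their routes are not reversed.

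*Step 3: Straightening a subsequence.* Let $\mathbf r$ be a subsequence of this route, of length $k\ge1$, and give its terms the signs $+,-,+,\dots$. Its non-empty parts in the individual pieces will be called *clusters*. Say there are $m$ of them. We replace a cluster of length $k'$ by a *block*. This is a non-empty, non-decreasing sequence in the same piece, with alternating signs, having the same signed sum of $\hat h$-values and the same sum of signs as the cluster.

- An outer cluster is a subsequence of a good route. We use its straightening, with the same initial sign.
- An inner cluster of odd length is, possibly after reversal, a subsequence of a good route. Reversal does not change $\Sigma$, and we again use the straightening with the same initial sign.
- For an inner cluster of even length, reversal only changes the sign of $\Sigma$. Take a straightening of the cluster or of its reverse. If its length is $3k'-2$, delete its two end terms; by (S3) this too only changes the sign of $\Sigma$. Then choose the initial sign so that the signed sum is the right one.

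The block has length at most $3k'-2$ in the first two cases, and at most $3k'-4$ in the third. Let $e$ be the number of clusters of the third kind.

Now arrange the blocks from left to right, and insert base points as follows.

- If two neighboring blocks meet with equal signs, insert between them a base point with the opposite sign.
- If the first sign is $-$, the first block is not in $K_1$. Insert a base point with sign $+$ between $K_1$ and this block.
- If the last sign is not $(-1)^{k-1}$, the last block is not in $K_N$. Insert a base point with sign $(-1)^{k-1}$ between this block and $K_N$.

We get a non-decreasing sequence $\mathbf s$ in $[a,b]$ whose signs alternate, begin with $+$ and end with $(-1)^{k-1}$. So its length $l$ has the parity of $k$, and its signs have the same sum as those of $\mathbf r$. Hence the inserted signs sum to zero. Since $\hat h=y$ at all base points, the inserted terms cancel, and (S1) holds. The number $i$ of insertions is even, $i\le m+1$, and

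$$l\le 3k-2m-2e+i. \tag{2}$$

If $m=1$ and $e=0$ there are no insertions, and (S2) and (S3) are inherited from the single block. In every other case $i\le 2m+2e-2$, because $i$ is even and at most $m+1$. Thus (2) gives (S2).

It remains to check (S3) in these other cases. Let $k$ be even and $l=3k-2$, so that $i=2m+2e-2$. It suffices to show that insertions were made at both ends. This is clear if $i=m+1$. If $i\le m$, then $m+2e\le2$, so $m=2$, $e=0$ and $i=2$. The two clusters are then either both odd, with opposite signs, or both even and outer. In either case nothing is inserted between the two blocks, so the two insertions are at the ends.

Thus $\mathbf s$ is a straightening of $\mathbf r$, and $[a,b]$ is good. This is the required contradiction. □

**Proposition 3.4.** *Let $h\colon[0,1]\to R^n$ be a Darboux function, not necessarily measurable. Let $I_j$, $\lambda_j$ and $k$ be as in Lemma 3.2. Then $\sum_j\lambda_j\Delta h(I_j)$ is a limit of vectors $\Delta h(E)$ with $\#E\le 3k$.*

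**Proof.** Denote the sum by $v$, and fix $\eta$ and $\hat h$ as above. By Lemma 3.3, good routes for the closures of $I_1,\dots,I_m$ combine into a good route $r_0,\dots,r_M$ for $[0,1]$. Let $g$ be the function on $[0,M]$ with $g(i)=h(r_i)$ that is linear between integers. The interval $(0,M]$ is partitioned into $m$ consecutive intervals over which $g$ has the increments $\Delta h(I_j)$. By Lemma 3.2, $v$ is the increment of $g$ over at most $k$ intervals.

Round their end points down to integers, and cancel equal integers in pairs. This yields a subsequence $\mathbf r$ of the route, of even length at most $2k$, with $\|v+\Sigma(\mathbf r)\|\le 4k\eta$. Here $2k\eta$ accounts for the rounding, and $2k\eta$ for replacing $h$ by $\hat h$.

If $\mathbf r$ is empty take $E=\emptyset$. Otherwise let $\mathbf s$ be a straightening of $\mathbf r$, and let $E$ be the union of the intervals $(s_{2i-1},s_{2i}]$. Then $\#E\le3k$ and $\Delta\hat h(E)=-\Sigma(\mathbf r)$. Hence $\|\Delta h(E)-v\|\le 10k\eta$, and $\eta$ is arbitrary. □

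We turn to the second part of the argument. A *continuum* is a compact connected set. The following known facts will be used.

**(F1)** A separable metric space that is a countable union of closed zero-dimensional subsets is zero-dimensional, and compact totally disconnected metric spaces are zero-dimensional [8, Chapter II]. Hence a connected subset of $R^n$ with more than one point is not covered by countably many compact totally disconnected sets.

**(F2)** If $K_1,\dots,K_k$ are continua in $R^k$, and $x_i,y_i\in K_i$ are such that the vectors $x_i-y_i$ form a basis, then $K_1+\dots+K_k$ has non-empty interior [3, Theorem 4].

**(F3)** Suppose finitely many sets of vectors in $R^n$ are given, and the union of any $j$ of them spans a space of dimension at least $j$. Then one can choose a vector from each so that the chosen vectors are linearly independent (Rado [17]).

**(F4)** The sum of two non-meager subsets of $R^n$ with the Baire property has non-empty interior (the Piccard–Pettis theorem, see [15]).

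The image of a Darboux function need not be compact, so (F2) does not apply to it. Wu [21] treated sums of two connected planar sets when one of them is compact, and noted that the conclusion may fail when neither is. We apply (F2) instead to continua in the closures of suitable parts of the sets. The use of the Baire theorem at the end of the proof follows [3, Theorem 5].

**Lemma 3.5.** *Let $S_1,\dots,S_n$ be connected analytic subsets of $R^n$, none of which lies in an affine hyperplane. Then $S_1+\dots+S_n$ is not meager.*

**Proof.** We begin with a standard observation (compare Solecki [19]). Let $\mathcal I$ be a $\sigma$-ideal of subsets of $R^n$, and let $S\notin\mathcal I$ be analytic. Then there are a non-empty Polish space $Z$ and a continuous map $f\colon Z\to S$ such that

$$f(V)\notin\mathcal I\quad\text{for every non-empty open } V\subset Z. \tag{3}$$

To see this, take a continuous map of a Polish space onto $S$, and delete from the space all open sets whose image is in $\mathcal I$. The deleted set is a countable union of such sets, so its image is in $\mathcal I$. The closed remainder is non-empty and satisfies (3).

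We argue by induction on $n$. Apply (3) to each $S_i$ and the $\sigma$-ideal generated by the compact totally disconnected sets, as (F1) permits. We get maps $f_i\colon Z_i\to S_i$ such that the closure of $f_i(V)$ contains a non-degenerate continuum, for every non-empty open $V\subset Z_i$. Let $L_i(V)\neq\{0\}$ be the span of the differences $x-y$, where $x$ and $y$ lie in a common continuum contained in this closure. The space $L_i(V)$ increases with $V$. Replacing $Z_i$ by a non-empty open subset for which its dimension is minimal, we may assume that $L_i(V)=L_i$ does not depend on $V$.

Let $T\subset\{1,\dots,n\}$ be a minimal non-empty set with $\dim\sum_{i\in T}L_i\le|T|$, and put $L=\sum_{i\in T}L_i$. For a non-empty proper subset of $T$ the corresponding dimension exceeds the cardinality. Since also $L_i\ne\{0\}$, we have $\dim L=|T|$.

Let $V_i\subset Z_i$, $i\in T$, be any non-empty open sets. By (F3) there are continua $K_i$ in the closures of $f_i(V_i)$, and points $x_i,y_i\in K_i$, such that the vectors $x_i-y_i$ form a basis of $L$. Each $K_i$ lies in a translate of $L$. By (F2),

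$$\text{the closure of } \sum_{i\in T}f_i(V_i) \text{ contains a translate of a ball of } L. \tag{4}$$

Let $\pi$ be the orthogonal projection onto $L^\perp$, and let $S_0=\sum_{i\notin T}S_i$. Then $\pi(S_0)$ is not meager in $L^\perp$. This is the induction hypothesis, applied to the $n-|T|$ sets $\pi(S_i)$, when $|T|<n$. It is trivial when $|T|=n$, since then $S_0=L^\perp=\{0\}$. Apply (3) to $S_0$ and the $\sigma$-ideal of sets whose projection is meager in $L^\perp$, obtaining $f_0\colon Z_0\to S_0$.

Suppose that $S_1+\dots+S_n$ is covered by countably many closed nowhere dense sets. By the Baire theorem in $Z_0\times\prod_{i\in T}Z_i$, one of them, say $N$, contains $f_0(V_0)+\sum_{i\in T}f_i(V_i)$ for some non-empty open sets $V_0$ and $V_i$. By (4), there are $x\in R^n$ and $\rho>0$ such that

$$N\supset x+f_0(V_0)+\{u\in L:\|u\|<2\rho\}.$$

Shrink $V_0$ so that $f_0(V_0)$ lies within distance $\rho$ of a point $y$. Then

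$$N\supset x+(y-\pi y)+\pi f_0(V_0)+\{u\in L:\|u\|<\rho\}.$$

The set $\pi f_0(V_0)$ is dense in some ball of $L^\perp$. Hence the closed set $N$ has non-empty interior, a contradiction. □

The next lemma places the summands on disjoint intervals and makes them small, although $h$ may have large oscillation on every interval.

**Lemma 3.6.** *Let $h\colon[0,1]\to R^n$ be a Borel Darboux function. Let $I_1,\dots,I_n$ be a partition of $(0,1]$ into consecutive half-open intervals such that the vectors $\Delta h(I_j)$ form a basis, and let $\varepsilon>0$. For $J=(a,b]$ put*

$$D(J)=\{h(s)-h(a): a\le s\le b\}\cap\{x:\|x\|<\varepsilon\}.$$

*Then there are pairwise disjoint intervals $J_1,\dots,J_{2n}$, each contained in some $I_j$ and satisfying $\|\Delta h(J_i)\|<\varepsilon$, such that $D(J_1)+\dots+D(J_{2n})$ has non-empty interior.*

**Proof.** Call a figure $F$ *full* if the vectors $\Delta h(F\cap I_j)$ form a basis. A full figure splits into two full figures. Indeed, Proposition 3.4, applied to $h_{F\cap I_j}$, splits $F\cap I_j$ into two parts whose increments are as close as we wish to $\frac12\Delta h(F\cap I_j)$. Since $(0,1]$ is full, there are pairwise disjoint full figures $F_1,\dots,F_{2n}$.

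Let $S_i$ be the image of $h_{F_i}$. It is connected and analytic by (D3), and fullness implies that it lies in no affine hyperplane. By Lemma 3.5, neither $S_1+\dots+S_n$ nor $S_{n+1}+\dots+S_{2n}$ is meager.

Call an interval $J=(a,b]$, $a<b$, *admissible for $i$* if it is contained in some $F_i\cap I_j$ and $\|\Delta h(J)\|<\varepsilon$. We claim that $S_i$ is covered by countably many translates of sets $D(J)$ with $J$ admissible for $i$. The set $S_i$ is a finite union of translates of sets $h([\alpha,\beta])$, where $(\alpha,\beta]$ is a component of some $F_i\cap I_j$. For $s\in[\alpha,\beta]$, (D2) provides a neighborhood $[a,b]$ of $s$ in $[\alpha,\beta]$ with $h(a)$ and $h(b)$ at distance less than $\varepsilon/2$ from $h(s)$. Then $(a,b]$ is admissible, and

$$\{(t,h(t)): a\le t\le b,\ \|h(t)-h(a)\|<\varepsilon\}$$

is a neighborhood of $(s,h(s))$ in the graph of $h$ over $[\alpha,\beta]$. The graph is a separable metric space, so countably many such neighborhoods cover it. This proves the claim.

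Consequently, there are intervals $J_i$, admissible for $i$, such that neither $D(J_1)+\dots+D(J_n)$ nor $D(J_{n+1})+\dots+D(J_{2n})$ is meager. Both sums are analytic, and (F4) completes the proof. □

**Proof of Theorem 3.1.** (i) We may assume that $h(0)=0$, $h(1)\ne0$ and $0<\lambda<1$. Passing to the span of the values of $h$, we may also assume that they span $R^n$. Choose $0=t_0<t_1<\dots<t_n=1$ such that $h(t_1),\dots,h(t_n)$ is a basis, and put $I_j=(t_{j-1},t_j]$. The vectors $e_j=\Delta h(I_j)$ form a basis, and the target is $v=\lambda\sum_je_j$. Fix $\varepsilon>0$ so small that

$$\|v'-v\|\le2n\varepsilon\ \text{ and }\ \max_j\|e_j'-e_j\|\le2n\varepsilon\quad\text{imply}\quad v'=\sum_j\lambda_je_j'\ \text{ with all }\lambda_j\in[0,1]. \tag{5}$$

Take the intervals $J_i=(a_i,b_i]$ of Lemma 3.6. Let $O$ be a non-empty open subset of $\sum_iD(J_i)$, and fix $w\in O$. Note that $\|w\|\le2n\varepsilon$.

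Let $F$ be the complement in $(0,1]$ of the union of the $J_i$, and let $g=h_F$. Then $g$ is a Darboux function, and $\|\Delta g(I_j)-e_j\|\le2n\varepsilon$. By (5), $v-w=\sum_j\lambda_j\Delta g(I_j)$ with $\lambda_j\in[0,1]$. Proposition 3.4, with $m=n$, therefore gives a figure $E_0$ such that

$$v-\Delta g(E_0)\in O,\qquad \#E_0\le3\big(n-1+\lceil n/2\rceil\big)\le 5n. \tag{6}$$

The function $g$ is constant on each $[a_i,b_i]$. So we may move every boundary point of $E_0$ lying in $(a_i,b_i)$ to $a_i$ without affecting (6). After this, each $J_i$ is either contained in $E_0$ or disjoint from it.

By (6) there are points $s_i\in[a_i,b_i]$ with $v-\Delta g(E_0)=\sum_i(h(s_i)-h(a_i))$. The figure

$$E=(E_0\cap F)\cup\bigcup_{i=1}^{2n}(a_i,s_i]$$

satisfies $\Delta h(E)=v$. It is obtained from $E_0$ by adding $(a_i,s_i]$ or removing $(s_i,b_i]$, once for each $i$. Hence $\#E\le5n+2n=7n$.

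(ii) By (D3), $f=h_{E_1}-h_{E_2}$ is a Borel Darboux function. By (i) there is a figure $C$ with $\#C\le7n$ and $\Delta f(C)=\lambda(\Delta h(E_1)-\Delta h(E_2))$. Put $E=(E_1\cap C)\cup(E_2\setminus C)$. Then $\Delta h(E)=\Delta h(E_2)+\Delta f(C)$, which is the required value. Every boundary point of $E$ is a boundary point of $E_1$, $E_2$ or $C$, and this gives the count. □

**Remark 3.7.** Using Proposition 3.4 in place of (i) in the last step shows that the *closure* of the interval-range is convex for every Darboux function into $R^n$, measurable or not.

**Remark 3.8.** A Darboux function with a bounded interval-range has bounded variation, and is then continuous by (D2). So the convexity statement goes beyond [2] in the case of unbounded ranges, just as [2] goes beyond [6]. If $h$ is a Borel Darboux function and no projection $p\cdot h$, $p\ne0$, has bounded variation, then the interval-range is all of $R^n$. Indeed, it is convex and lies in no half-space.

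## 4. The convexity of the attainable set

Let $\mathcal H$ be a family of functions from $[0,1]$ to $R^n$, each vanishing at $0$. Swapping $h_1$ for $h_2$ on a figure $E$ produces the function $h_1+(h_2-h_1)_E$. The family is *interval-decomposable* if it is closed under swapping, and its *attainable set* at time $t$ is $A(t)=\{h(t):h\in\mathcal H\}$. For continuous functions these are the notions of [2], and the next result contains Theorem 4.1 there.

**Theorem 4.1.** *Let $\mathcal H$ be interval-decomposable, and suppose that the difference of any two of its members is a Borel Darboux function. Then $A(t)$ is convex for every $t$. Any convex combination of $h_1(t)$ and $h_2(t)$, where $h_1,h_2\in\mathcal H$, is attained by swapping $h_1$ for $h_2$ on at most $7n$ intervals.*

**Proof.** Apply Theorem 3.1(i) to $h_2-h_1$ on $[0,t]$. Swapping on the resulting figure gives a member of $\mathcal H$ whose value at $t$ is $h_1(t)+\lambda(h_2(t)-h_1(t))$. □

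**Remark 4.2.** The hypothesis holds for every interval-decomposable family of approximately continuous functions, since these functions form a linear space. In general it is not enough that the members themselves be Borel Darboux functions. With $f$ as in Example 2.4, take $h_1(t)=f(t/2)$ and $h_2(t)=f((t+1)/2)-1$. Their difference is a step function with one jump. The family they generate by swapping consists of Borel Darboux functions, and $A(1)=\{-1,1\}$.

## 5. The role of the assumptions

A particular function may have a convex interval-range without being Darboux. But among Borel functions, the Darboux property is exactly what is needed for convexity to persist under restriction to subintervals and continuous transformation of the values.

**Proposition 5.1.** *Let $h$ be a Borel function from $[0,1]$ to a metric space. Then $h$ is a Darboux function if and only if, for every closed interval $I\subset[0,1]$, every $n$ and every continuous $\Phi\colon h(I)\to R^n$, the interval-range of $\Phi\circ h$ on $I$ is convex.*

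**Proof.** If $h$ is Darboux, then $\Phi\circ h$ is a Borel Darboux function on $I$, and Theorem 3.1 applies. If some $h(I)$ is disconnected, take a continuous $\Phi$ from $h(I)$ onto $\{0,1\}$. The interval-range of $\Phi\circ h$ then consists of integers and has more than one element. □

For the last two examples let $G$ be an additive subgroup of $R^2$, and let $h$ be given by Example 2.3 with $S=G$. The interval-range of $h$ is exactly $G$. It is convex only if $G$ is a linear subspace.

**Example 5.2.** Borel measurability cannot be weakened to Lebesgue measurability. Jones [9] constructed a discontinuous additive function on $R$ whose graph $G$ is connected. The corresponding $h$ is a Lebesgue measurable Darboux function, and its interval-range is not convex. □

**Example 5.3.** It is not enough that $h$ be Borel and that every projection $p\cdot h$ have the intermediate value property. Put $\xi_k=k!\,(k,1)$ and

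$$G=\Big\{x\in R^2:\ \sup_k\,k\operatorname{dist}(\xi_k\cdot x,\mathbb Z)<\infty\Big\}.$$

This is a subgroup. For each constant $c$, the set on which the supremum is at most $c$ is closed. It is nowhere dense, because on any disc $\xi_k\cdot x$ takes a half-integer value for all large $k$. So $G$ is a meager Borel set, and $h$ can be chosen Borel.

We claim that $G$ meets every line $\{x_0+\tau u:\tau\in R\}$, $u\neq 0$. The numbers $c_k=|\xi_k\cdot u|=k!\,|ku_1+u_2|$ satisfy $c_{k+1}\ge kc_k/2\ge2c_k>0$ for large $k$. For these $k$ choose successively $\tau_k$ with $\xi_k\cdot(x_0+\tau_ku)\in\mathbb Z$ and $|\tau_{k+1}-\tau_k|\le1/c_{k+1}$. The limit $\tau$ satisfies $|\tau-\tau_k|\le2/c_{k+1}$. Hence $\operatorname{dist}(\xi_k\cdot(x_0+\tau u),\mathbb Z)\le4/k$ for large $k$, which proves the claim.

Thus for every $p\ne0$ the function $p\cdot h$ maps each non-degenerate interval onto $R$. Yet $G$ is neither contained in a line nor equal to the plane, so the interval-range of $h$ is not convex. □

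**Conclusion.** For Borel functions with values in $R^n$, the connectedness of the images of intervals is enough for the convexity of the interval-range, and for a bound on the number of intervals that is linear in the dimension. We have not determined the best constant in this bound. Example 2.4 shows that, at least for halving in the plane, discontinuous functions may need more cuts than continuous ones.

## References

[1] T. E. Armstrong, K. Prikry: *Liapounoff's theorem for nonatomic, finitely-additive, bounded, finite-dimensional, vector-valued measures*, Trans. Amer. Math. Soc. 266 (1981) 499–514.

[2] Z. Artstein: *Interval-decomposability of continuous functions, and convexity*, J. Convex Analysis 27 (2020) 31–48.

[3] T. Banakh, E. Jabłońska, W. Jabłoński: *The continuity of additive and convex functions, which are upper bounded on non-flat continua in $R^n$*, arXiv:1805.01997 (2018).

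[4] A. M. Bruckner: *Differentiation of Real Functions*, Lecture Notes in Mathematics 659, Springer, Berlin (1978).

[5] P. W. Goldberg, J. Li: *Consensus division in an arbitrary ratio*, arXiv:2202.06949 (2022).

[6] H. Halkin: *Some further generalizations of a theorem of Lyapunov*, Arch. Rat. Mechanics Analysis 17 (1964) 272–277.

[7] C. R. Hobby, J. R. Rice: *A moment problem in $L_1$ approximation*, Proc. Amer. Math. Soc. 16 (1965) 665–670.

[8] W. Hurewicz, H. Wallman: *Dimension Theory*, Princeton University Press, Princeton (1941).

[9] F. B. Jones: *Connected and disconnected plane sets and the functional equation $f(x)+f(y)=f(x+y)$*, Bull. Amer. Math. Soc. 48 (1942) 115–120.

[10] A. S. Kechris: *Classical Descriptive Set Theory*, Springer, New York (1995).

[11] C. Kuratowski, W. Sierpiński: *Les fonctions de classe 1 et les ensembles connexes punctiformes*, Fund. Math. 3 (1922) 303–313.

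[12] L. Lovász, J. Spencer, K. Vesztergombi: *Discrepancy of set-systems and matrices*, European J. Combinatorics 7 (1986) 151–160.

[13] A. A. Lyapunov: *Sur les fonctions-vecteurs complètement additives*, Izv. Akad. Nauk SSSR Ser. Mat. 4 (1940) 465–478.

[14] C. Olech: *On the range of an unbounded vector-valued measure*, Math. Systems Theory 2 (1968) 251–256.

[15] B. J. Pettis: *Remarks on a theorem of E. J. McShane*, Proc. Amer. Math. Soc. 2 (1951) 166–171.

[16] A. Pinkus: *A simple proof of the Hobby–Rice theorem*, Proc. Amer. Math. Soc. 60 (1976) 82–84.

[17] R. Rado: *A theorem on independence relations*, Quart. J. Math. 13 (1942) 83–89.

[18] P. Romanovski: *Essai d'une exposition de l'intégrale de Denjoy sans nombres transfinis*, Fund. Math. 19 (1932) 38–44.

[19] S. Solecki: *Covering analytic sets by families of closed sets*, J. Symbolic Logic 59 (1994) 1022–1031.

[20] W. Stromquist, D. R. Woodall: *Sets on which several measures agree*, J. Math. Analysis Appl. 108 (1985) 241–248.

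[21] Y.-F. Wu: *On arithmetic sums of connected sets in $R^2$*, arXiv:2207.03778 (2022).
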